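# Filled Functions with One Parameter for Regular or Subanalytic Constraints, without an Interior Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filled function at a non-global local minimizer $x^*$ must have a local minimizer in the set $S_2$ of better feasible points, and no stationary point outside $S_2\cup\{x^*\}$. Wang, Shang and Zhang constructed one for inequality constraints under an interior condition. We give two explicit $C^1$ filled functions on $R^n$ that allow equality constraints and have exactly feasible minimizers. The first works for all small parameters if the data are smooth with derivatives of polynomial growth, there are fewer than $n$ equations, and $S_2$ contains one regular point. The second needs no constraint qualification. For globally subanalytic $C^1$ data, and all small parameters outside a set of density zero at $0$, it is a filled function if and only if $S_2$ is empty or infinite. For natural classes of local formulas, we show that the condition on $S_2$, the exceptional set and the parameter itself cannot be removed.

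**Key Words.** Filled function method, Constrained global optimization, Equality constraints, Constraint qualification, Subanalytic function.

**Mathematics Subject Classification:** 90C26, 90C30, 32B20

## 1. Introduction

Descent methods for nonconvex problems generally stop at a local minimizer. The filled function method of Ge [7] continues from there by minimizing an auxiliary function that leads to a better point. For unconstrained problems there are now filled functions without parameters [3], including continuously differentiable ones [12].

Constrained problems are treated in [8], [10], [11], [13], and a recent multi-objective version, for feasible sets with nonempty interior, appears in [1]. The usual construction lowers the auxiliary function on an open set of better feasible points. With equality constraints there is usually no such set, and the method of [14] works with approximately feasible points. Exact penalty functions have feasible minimizers, but their infeasible stationary points are normally excluded by assuming a constraint qualification at infeasible points (see [5]). We know of no earlier filled function for nonlinear equations that has both exactly feasible minimizers and no infeasible stationary points.

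The problem studied here is
$$(P)\qquad \min_{x\in S}f(x),\qquad S=\{x\in R^n: g(x)\le0,\ h(x)=0\},$$
where $g=(g_1,\dots,g_m)$, $h=(h_1,\dots,h_p)$ and $m,p\ge0$. Let $x^*$ be a local minimizer. Put $f^*=f(x^*)$ and
$$S_2=\{x\in S:f(x)<f^*\},\qquad W=\{x: f(x)<f^*,\ g_i(x)<\eta\ \forall i,\ \|h(x)\|<\eta\}.$$
Each construction uses one of the following assumptions, for some $\eta>0$.

- **(A)** Either $p=0$ and $f,g\in C^1$; or $1\le p<n$, $f,g\in C^2$, $h\in C^3$, and their derivatives up to these orders are bounded on $W$ by a polynomial in $\|x\|$.
- **(B)** $f,g,h\in C^1$, and their restrictions to $W$ are globally subanalytic.

Assumption (B) holds for all polynomial data, and for all real analytic data with $W$ bounded. We call $\bar x\in S_2$ *regular* if $g(\bar x)<0$ and the $\nabla h_j(\bar x)$ are linearly independent. Regular points exist near any point of $S_2$ at which the Mangasarian–Fromovitz condition holds.

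We keep the definition of Wang, Shang and Zhang [10]. A function $T$ is a *filled function* at $x^*$ if:

- **(P1)** $x^*$ is a strict local maximizer of $T$;
- **(P2)** $\nabla T(x)\ne0$ for every $x\notin S_2\cup\{x^*\}$;
- **(P3)** if $S_2\neq\emptyset$, then some point of $S_2$ is a local minimizer of $T$ on $R^n$.

The method alternates between local minimization of (P) and unconstrained minimization of $T$.

The main result of [10], Theorems 2.1–2.3 there, asserts (P1)–(P3) for a one-parameter function when $p=0$. It assumes globally Lipschitz data and gradients, a global minimizer, finitely many local minimal values each taken on a compact set of minimizers, and $\mathrm{cl}\,\mathrm{int}\,S=S$. The last condition is used to select a regular point. Without such a point, the term of that function which creates minimizers vanishes identically.

We improve this result as follows.

1. Under (A), one regular point suffices for a $C^1$ function $T_1$ to be a filled function for all small $\rho$ (Theorems 2.1–2.3). For $p=0$, all the other hypotheses of [10] are dropped. Each regular local minimizer of (P) is an exact local minimizer of $T_1$ once $\rho$ is small (Theorem 2.4).
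2. Under (B), no regular point is needed. For small $\rho$ outside a set $E$ with $|E\cap(0,r)|=O(r^3)$, a $C^1$ function $T_2$ is a filled function exactly when $S_2$ is empty or infinite (Corollary 2.1). Here $|\cdot|$ is Lebesgue measure.
3. Within the classes of local formulas defined in Section 2.3, isolated points of $S_2$ cannot be made minimizers, the set $E$ cannot be avoided, and a single equation already makes a parameter necessary (Theorems 2.8–2.10).

Section 2 contains the two functions and the proofs. Section 3 gives an algorithm and two examples, and Section 4 concludes.

## 2. Two new filled functions and their properties

Let $\alpha(t)=e^{-1/t}$ for $t>0$ and $\alpha(t)=0$ for $t\le0$. Let $\chi(t)=\alpha(t)/(\alpha(t)+\alpha(1-t))$. Both functions are $C^\infty$, with bounded derivatives of each order. Moreover $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$.

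For $\rho\in(0,1]$ put
$$k=\lfloor1/\rho\rfloor,\qquad \ell(y)=\sum_{i=1}^nk^{-i}y_i,\qquad \psi(x)=\frac1{1+\|x-x^*\|^2+\ell(x-x^*)^2}.$$
Then $\psi(x^*)=1$, while $0<\psi(x)<1$ and $\nabla\psi(x)\neq0$ for $x\ne x^*$. As in [7], [10], we shall lower this single hill near better points. The term $\ell$ prevents $\psi$ from being constant along the feasible set.

**Lemma 2.1** *Fix $x,x',d\in R^n$. There is $c>0$ such that, for all large $k$:*

*(a) $|\nabla\psi(x)^\top d|\ge ck^{-2n}$ if $x\ne x^*$ and $d\ne0$;*

*(b) $|\psi(x)-\psi(x')|\ge ck^{-2n}$ if $x'-x^*\ne\pm(x-x^*)$.*

**Proof.** Let $Q(u,d)=u^\top d+\ell(u)\ell(d)$. For $u,d\ne0$, the product $\ell(u)\ell(d)$ is a nonzero polynomial in $1/k$ with no constant term. Hence $Q(u,d)$ is a nonzero polynomial in $1/k$ of degree at most $2n$, and $|Q(u,d)|\ge c'k^{-2n}$ for large $k$. With $y=x-x^*$ and $y'=x'-x^*$,
$$\nabla\psi(x)^\top d=-2\psi(x)^2Q(y,d),\qquad \psi(x')-\psi(x)=\psi(x)\psi(x')\,Q(y+y',y-y').$$
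Finally, $\psi(x)$ and $\psi(x')$ are bounded away from $0$ uniformly in $k$. ∎

### 2.1. Problems with a regular point

Assume (A). Let $M(x)$ be the matrix with rows $\nabla\psi^\top,\nabla h_1^\top,\dots,\nabla h_p^\top$, and let $\Gamma=\det(MM^\top)$. Where $\Gamma>0$, let $X_1,\dots,X_p$ be the last $p$ columns of $M^\top(MM^\top)^{-1}$. Then
$$\nabla\psi^\top X_j=0,\qquad \nabla h_i^\top X_j=\delta_{ij}.\tag{1}$$
Define
$$a=\alpha(f^*-f)\,\chi(k^{4n+1}\Gamma-1)\,\chi(2-k\|h\|^2)\,\chi(k-\|x-x^*\|^2)\prod_{i=1}^m\chi(-kg_i).$$
Put $\lambda_j=\nabla a^\top X_j$ where $\Gamma>0$, and $\lambda_j=0$ elsewhere. The first filled function is
$$T_1(x,x^*,\rho)=\bigl(1-\chi(kw)\bigr)\psi-\alpha(w),\qquad w=a-\sum_{j=1}^p\lambda_jh_j-e^k\|h\|^2.\tag{2}$$

The function $w$ has the form of Fletcher's penalty function [6] for maximizing $a$ subject to $h=0$. The additional features are that the multipliers are computed along the level sets of $\psi$, and that $a$ is switched off where this is impossible.

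Since $a$ vanishes on the open set $\{\Gamma<k^{-4n-1}\}$, each $\lambda_j$ is $C^1$. Thus $T_1$ is $C^1$ on $R^n$, and it is $C^\infty$ if the data are.

As $a\ge0$, the equality $a(x)=0$ forces $\nabla a(x)=0$, and hence $w(x)\le0$. Therefore
$$w>0\ \Rightarrow\ a>0\ \Rightarrow\ f<f^*,\quad g<0,\quad \|h\|^2<2/k,\quad \|x-x^*\|^2<k,\quad \Gamma>k^{-4n-1}.\tag{3}$$

**Theorem 2.1** *Assume (A). For every $\rho\in(0,1]$, $x^*$ is the unique global maximizer of $T_1$.*

**Proof.** By (3), $w(x^*)\le0$, so $T_1(x^*)=1$. At all other points $T_1\le\psi<1$. ∎

This gives (P1). The next theorem gives (P2), with no constraint qualification at any point.

**Theorem 2.2** *Assume (A). For all sufficiently small $\rho$, every stationary point of $T_1$ lies in $S_2\cup\{x^*\}$. If $p=0$, this holds for every $\rho\in(0,1]$.*

**Proof.** Let $x\notin S_2\cup\{x^*\}$. If $w(x)\le0$, then $\nabla T_1(x)=\nabla\psi(x)\ne0$. If $w(x)>0$, then (3) and $x\notin S_2$ give $h(x)\ne0$. This settles the case $p=0$.

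Let $p\ge1$. On $\{a>0\}$ put $X=\sum_ih_iX_i$. By (1),
$$\nabla\psi^\top X=0,\qquad \nabla h_j^\top X=h_j,\qquad \nabla a^\top X=\sum_j\lambda_jh_j.$$
Differentiating $w$ along $X$, the terms $\sum_j\lambda_jh_j$ cancel and we obtain
$$\nabla w^\top X=-\sum_{i,j}h_ih_j\,\nabla\lambda_j^\top X_i-2e^k\|h\|^2.$$
By Cramer's rule and the chain rule, $\nabla\lambda_j^\top X_i$ is a fixed polynomial in the following quantities:

- $k$, $1/\Gamma$, $x-x^*$ and $h$;
- values of $\alpha$, $\chi$ and their first two derivatives;
- derivatives of $f,g$ of orders $1,2$, and of $h,\psi$ of orders $1,2,3$.

For large $k$, (3) gives $\{a>0\}\subset W$. By (3) and (A), all these quantities are then bounded on $\{a>0\}$ by a fixed power of $k$. Hence, for all large $k$,
$$\nabla w^\top X\le-e^k\|h\|^2\quad\text{on }\{a>0\}.\tag{4}$$
At a point with $w>0$ and $h\ne0$, it follows that
$$\nabla T_1^\top X=-\bigl(k\chi'(kw)\psi+\alpha'(w)\bigr)\nabla w^\top X>0.$$
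So $\nabla T_1\ne0$ there. ∎

**Theorem 2.3** *Assume (A), and let $\bar x\in S_2$ be regular. For all sufficiently small $\rho$, the global minimizers of $T_1$ on $R^n$ form a nonempty compact subset of $\{x\in S:f(x)\le f(\bar x)\}$.*

**Proof.** Since $p<n$, there is a unit vector $d$ orthogonal to all $\nabla h_j(\bar x)$. Let $\Gamma_0>0$ be the Gram determinant of these gradients, with $\Gamma_0=1$ if $p=0$. By Lemma 2.1(a), for large $k$,
$$\Gamma(\bar x)=\Gamma_0\operatorname{dist}\bigl(\nabla\psi(\bar x),\operatorname{span}\{\nabla h_j(\bar x)\}\bigr)^2\ge\Gamma_0\bigl(\nabla\psi(\bar x)^\top d\bigr)^2\ge\Gamma_0c^2k^{-4n}.$$
So for large $k$ every argument of $\chi$ in the definition of $a$ exceeds $1$ at $\bar x$, and $w(\bar x)=\alpha(f^*-f(\bar x))>1/k$. Thus
$$a=\alpha(f^*-f)\quad\text{and}\quad T_1=-\alpha(w)\qquad\text{near }\bar x.\tag{5}$$

In particular $T_1(\bar x)<0$. The closed set $\{T_1\le T_1(\bar x)\}$ lies in $\{w>0\}$, which is bounded by (3). Hence the set of global minimizers is nonempty and compact.

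Let $x$ belong to it. Then $x$ is stationary and $x\neq x^*$, so $x\in S_2$ by Theorem 2.2. Consequently $w(x)=a(x)\le\alpha(f^*-f(x))$, and
$$-\alpha\bigl(\alpha(f^*-f(x))\bigr)\le T_1(x)\le T_1(\bar x)=-\alpha\bigl(\alpha(f^*-f(\bar x))\bigr).$$
Since $\alpha\circ\alpha$ is strictly increasing on $(0,\infty)$, we get $f(x)\le f(\bar x)$. ∎

Thus $T_1$ is a filled function for all small $\rho$ whenever $S_2$ has a regular point. If some global minimizer of (P) is regular, then for small $\rho$ every global minimizer of $T_1$ solves (P) exactly. Regular local minimizers are preserved too.

**Theorem 2.4** *Assume (A), and let $\bar x\in S_2$ be a regular local minimizer of (P). For all sufficiently small $\rho$, $\bar x$ is a local minimizer of $T_1$ on $R^n$.*

**Proof.** For $p=0$ we have $w=a$, and the claim follows from (5).

For $p\ge1$, fix $k$ so large that (4) and (5) hold. Choose a closed ball $U$ about $\bar x$ on which (5) holds, $a>0$ and $g<0$, and such that $f\ge f(\bar x)$ on $U\cap S$. On $U$ we have $\|X\|\le C\|h\|$ for some constant $C$.

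Solve $\dot x=-X(x)$ with $x(0)=x_0$. By (1), $h(x(t))=e^{-t}h(x_0)$, so the path has length at most $C\|h(x_0)\|$ while it stays in $U$. If $x_0$ is close to $\bar x$, the path therefore remains in $U$ and converges to a point $z\in U\cap S$. By (4), $w$ does not decrease along it. Hence
$$w(x_0)\le w(z)=\alpha(f^*-f(z))\le w(\bar x),$$
and (5) gives $T_1(x_0)\ge T_1(\bar x)$. ∎

### 2.2. Problems without a constraint qualification

Assume (B), and write $t_+=\max(0,t)$. Put
$$v=(f-f^*+1/k)_+^2+\sum_{i=1}^m(g_i)_+^2+\|h\|^2.$$
Then $v(x)=0$ implies $x\in S_2$. The second filled function is
$$T_2(x,x^*,\rho)=\psi\,\chi(\zeta),\qquad \zeta=e^kv+k^4\sin^2\!\bigl(\pi(k^{2n+1}\psi-1/\rho)\bigr).\tag{6}$$
It is $C^1$ on $R^n$, and its value requires no derivatives of the data. It lowers $\psi$ only in thin shells around certain level sets of $\psi$. We shall show that, for most $\rho$, these shells miss all the levels at which an unwanted stationary point could arise.

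**Theorem 2.5** *For every $\rho\in(0,1]$, $x^*$ is the unique global maximizer of $T_2$.*

**Proof.** We have $\zeta(x^*)\ge e^k/k^2>1$, so $T_2(x^*)=1$. At all other points $T_2\le\psi<1$. ∎

Call globally subanalytic sets and maps *definable*. They form a polynomially bounded o-minimal structure, and we use the following standard facts [9].

- **(F1)** Semialgebraic sets are definable. Products, Boolean operations, projections and differentiation preserve definability.
- **(F2)** For a definable family of subsets of $R$, there is $N$ such that each member is a union of at most $N$ points and intervals.
- **(F3)** For each $r$, the domain of a definable map splits into finitely many $C^r$ submanifolds on which the map is $C^r$.
- **(F4)** A non-isolated point $\bar x$ of a definable set is the initial point of a continuous curve $\gamma$ in that set with $\gamma(t)\ne\bar x$ for $t>0$.
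- **(F5)** A positive definable function of $\sigma\in(0,1]$ is at least $\sigma^K$, for some $K$ and all small $\sigma$.

**Lemma 2.2** *Assume (B), and let*
$$C_k=\{\psi(x):\ 0<v(x)<e^{-k},\ \nabla\psi(x)\text{ and }\nabla v(x)\text{ are linearly dependent}\}.$$
*There is $N$ such that, for all large $k$, $C_k$ is covered by $N$ closed intervals of length $k^{-2n-3}$.*

**Proof.** Replace $1/k$ in $\psi$ and $v$ by a real variable $\sigma\in(0,1]$. Both functions are then definable in $(\sigma,x)\in(0,1]\times W$. Let $Z_\sigma$ be the set of $x\in W$ at which $\nabla\psi$ and $\nabla v$ are dependent. Put
$$D_\sigma=(\psi,v)(Z_\sigma)\subset R^2,\qquad C(\sigma,\varepsilon)=\{c:(c,u)\in D_\sigma\text{ for some }0<u<\varepsilon\}.$$
These are definable families by (F1).

By (F3), $Z_\sigma$ splits into finitely many $C^n$ manifolds on which $(\psi,v)$ is $C^n$. On each of them this map has rank at most $1$ everywhere. By Sard's theorem, $D_\sigma$ has plane measure zero.

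Fix $\sigma$. If $c\in C(\sigma,\varepsilon)$ for every $\varepsilon>0$, then the fibre $\{u:(c,u)\in D_\sigma\}$ is infinite, and so contains an interval by (F2). By Fubini's theorem, such $c$ form a null set. The sets $C(\sigma,\varepsilon)\subset(0,1]$ decrease as $\varepsilon\downarrow0$, so their measures tend to $0$. Hence
$$\varepsilon_0(\sigma)=\sup\{\varepsilon\in(0,1]:C(\sigma,\varepsilon)\text{ contains no interval of length }\sigma^{2n+3}\}$$
is positive. It is definable by (F1), so (F5) gives $\varepsilon_0(1/k)>e^{-k}$ for large $k$. By (F2), $C(1/k,e^{-k})$ then consists of at most $N$ points and intervals, each of length at most $k^{-2n-3}$, with $N$ independent of $k$.

Finally, $e^{-k/2}<\min(1/k,\eta)$ for large $k$. Then $v(x)<e^{-k}$ implies $x\in W$, so $C_k=C(1/k,e^{-k})$. ∎

A related use of Sard's theorem, to obtain constraint qualifications for perturbed definable problems, appears in [4]. Here the constraints are not perturbed.

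**Theorem 2.6** *Assume (B). There are $\rho_0>0$ and a set $E$ with $|E\cap(0,r)|=O(r^3)$ as $r\to0$ such that, for $\rho\in(0,\rho_0)\setminus E$, every stationary point of $T_2$ lies in $S_2\cup\{x^*\}$.*

**Proof.** Suppose that $x\notin S_2\cup\{x^*\}$ is stationary. Then $v(x)>0$, so $\zeta(x)>0$. If $\zeta(x)\ge1$, then $\nabla T_2(x)=\nabla\psi(x)\ne0$. Thus $0<\zeta(x)<1$. For some scalar $\mu$,
$$0=\nabla T_2(x)=\mu\nabla\psi(x)+e^k\psi(x)\chi'(\zeta(x))\nabla v(x),$$
and the coefficient of $\nabla v$ is positive. Also $v(x)<e^{-k}$. Hence $c=\psi(x)$ belongs to $C_k$. Since $\zeta(x)<1$ and $|\sin\pi u|\ge2\operatorname{dist}(u,\mathbb Z)$,
$$\operatorname{dist}(k^{2n+1}c-1/\rho,\ \mathbb Z)\le\tfrac12k^{-2}.\tag{7}$$

Choose $\rho_0$ so that Lemma 2.2 applies for $\rho<\rho_0$. Let $E$ consist of those $\rho<\rho_0$ for which (7) holds for some $c$ in one of the $N$ covering intervals.

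After multiplication by $k^{2n+1}$, each covering interval has length $k^{-2}$. So the numbers $1/\rho\in[k,k+1)$ with $\rho\in E$ form a set of measure at most $2Nk^{-2}$. The corresponding $\rho$ form a set of measure at most $2Nk^{-4}$. Summing over $k\ge\lfloor1/r\rfloor$ gives the bound. ∎

This gives (P2). Property (P3) requires no exceptional set.

**Theorem 2.7** *Assume (B), let $\bar x$ be a non-isolated point of $S_2$, and let $\delta>0$. For all sufficiently small $\rho$, the global minimizers of $T_2$ on $R^n$ form a nonempty compact subset of $S_2$, and one of them is within $\delta$ of $\bar x$.*

**Proof.** We may assume $\delta<\|\bar x-x^*\|$. The set $S_2\subset W$ is definable. By (F4) there is a continuous curve $\gamma:[0,1]\to S_2$, staying within $\delta$ of $\bar x$, with $\gamma(0)=\bar x\ne\gamma(1)$. Then $\gamma(1)-x^*\ne\pm(\bar x-x^*)$.

For large $k$, compactness gives $v=0$ on the curve. By Lemma 2.1(b), $k^{2n+1}\psi$ varies along it by at least $ck\ge1$. So $\zeta$ vanishes at some point of the curve.

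Since $T_2\ge0$, its set of global minimizers is exactly the closed set $\{\zeta=0\}\subset S_2$. On this set $k^{2n+1}\psi$ is at least the smallest positive element of $1/\rho+\mathbb Z$. As $\psi\to0$ at infinity, the set is bounded. ∎

### 2.3. The restrictions cannot be removed

A *local rule* assigns to a problem, a local minimizer $x^*$ and a parameter $\rho$ a continuous function $T$ that is $C^1$ outside $\mathrm{cl}\,S_2\cup\{x^*\}$. The value $T(x)$ may depend only on $x$, $x^*$, $\rho$ and the germs of the data at $x$ and $x^*$. The function of [10], $T_1$ and $T_2$ all come from local rules.

Let $z$ be an isolated point of $S_2$. Take an open ball $U$ about $z$ with $U\cap S_2=\{z\}$ and $x^*\notin\mathrm{cl}\,U$. Let $(P_z)$ be the problem obtained by adding to $f$ a semialgebraic $C^3$ function $\beta\ge0$ that has compact support in $U$ and satisfies $\beta(z)\ge f^*-f(z)$. Then $x^*$ remains a local minimizer, and (B) is preserved.

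**Theorem 2.8** *If, for a given $\rho$, a local rule satisfies (P2) for both (P) and $(P_z)$, then $z$ is not a local minimizer of the function $T$ assigned to (P).*

**Proof.** The function $\tilde T$ assigned to $(P_z)$ is $C^1$ and has no stationary point in $U$. So its gradient has degree $0$ on every sphere about $z$ in $U$. By locality, $T=\tilde T$ outside the support of $\beta$. Since $\nabla T\ne0$ on $U\setminus\{z\}$, homotopy invariance shows that $\nabla T$ also has degree $0$ on all these spheres.

Suppose that $z$ is a local minimizer, and normalize $T(z)=0$. Then $T>0$ on $U'\setminus\{z\}$ for a small closed ball $U'$ about $z$, because any other nearby zero would be stationary. For $t>0$ put
$$G(t)=1+\sup\{\|\nabla T(x)\|:x\in U',\ T(x)\ge t\},$$
with $\sup\emptyset=0$. This function is finite and nonincreasing.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\int_0^tds/G(s)$. Then $0<\varphi'(t)\le t/G(t)$ for $t>0$. Hence $\|\nabla(\varphi\circ T)(x)\|\le T(x)\to0$ as $x\to z$, and $\varphi\circ T$ is $C^1$ near $z$.

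The gradient of a $C^1$ function has index $1$ at an isolated stationary point that is a local minimizer [2]. But $\nabla(\varphi\circ T)$ is a positive multiple of $\nabla T$ away from $z$, so its index is $0$. This is a contradiction. ∎

**Corollary 2.1** *Assume (B). There are $\rho_0>0$ and a set $E$ with $|E\cap(0,r)|=O(r^3)$ such that, for $\rho\in(0,\rho_0)\setminus E$, $T_2$ is a filled function if and only if $S_2$ is empty or infinite.*

**Proof.** By (F3), an infinite definable set has a non-isolated point. Sufficiency therefore follows from Theorems 2.5–2.7. If $S_2$ is finite and nonempty, apply Theorem 2.6 to (P) and to each $(P_z)$, $z\in S_2$. Take the smallest $\rho_0$ and the union of the exceptional sets. Then (P3) fails by Theorem 2.8. ∎

Say that $T$ has a *well* if $\min_{\mathrm{cl}V}T<\min_{\partial V}T$ for some bounded open set $V\neq\emptyset$. A strict local minimizer gives a well. So does a nonempty compact set of global minimizers, as in Theorems 2.3 and 2.7. For rules that produce wells, the exceptional set is unavoidable even when $n=1$.

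**Theorem 2.9** *Let $n=1$. No local rule producing $C^1$ functions has the following property: for every problem with semialgebraic $C^1$ data, every local minimizer $x^*$ and all sufficiently small $\rho$, $T$ satisfies (P1) and (P2), and has a well if $S_2$ is infinite.*

**Proof.** Suppose that such a rule exists. For $1\le s<t\le2$ take $x^*=0$ and
$$f(x)=x^2(3-4x),\qquad h(x)=(x-\tfrac12)_+^2\bigl[(s-x)_+^2+(x-t)_+^2\bigr].$$
Then $S_2=[s,t]$. Let $T=T_{s,t,\rho}$ be the assigned function, with $\rho$ small. By (P1) and (P2), $T'>0$ on $(-\infty,0)$ and $T'<0$ on $(0,s)$.

Add to $f$ a nonnegative semialgebraic $C^1$ function, supported in $[\frac12,3]$, that makes $S_2$ empty. For small $\rho$, the function assigned to the new problem has negative derivative on $(0,\infty)$. It equals $T$ on $(3,\infty)$, so (P2) gives
$$T_{s,t,\rho}'<0\ \text{ on }(t,\infty)\quad\text{for all sufficiently small }\rho.\tag{8}$$

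A function that is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$ has no well. Hence $T'>0$ somewhere in $(s,t)$. By locality, $T=T_{1,2,\rho}$ on $(s,t)$.

Put $O_\rho=\{x\in(1,2):T_{1,2,\rho}'(x)>0\}$. We have shown that the open set $\bigcup_{\rho<1/j}O_\rho$ is dense in $(1,2)$ for every $j$. By Baire's theorem, some $t\in(1,2)$ lies in $O_\rho$ for arbitrarily small $\rho$. For these $\rho$, continuity from the left gives $T_{1,t,\rho}'(t)=T_{1,2,\rho}'(t)>0$. This contradicts (8). ∎

Lastly, formulas without parameters do not extend to equality constraints. Let $n\ge2$, $m=0$, $p=1$, $x^*=0$ and $r\ge0$. Let $J(x)$ list the partial derivatives of $f$ and $h$ at $x$ of orders $0,\dots,r$. Let $\mathcal P$ be the class of polynomial problems in which $f$ is coercive, $S_2$ has a regular point, and
$$f=\|x\|^2+O(\|x\|^{r+3}),\qquad h=x_n+O(\|x\|^{r+3})\qquad(x\to0).$$
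All members satisfy (A) and (B). They share the same $J(x^*)$, so the next theorem also covers formulas that involve $J(x^*)$.

**Theorem 2.10** *Let $\Phi(x,J)$ be continuous, and $C^1$ on the set $\Omega$ where $x\ne0$ and the entry of $J$ giving the value of $h$ is nonzero. Then $T(x)=\Phi(x,J(x))$ fails to be a filled function for some problem in $\mathcal P$.*

**Proof.** At any $x_0\ne0$, arbitrary derivatives of orders $0,\dots,r+1$ are realized by a member of $\mathcal P$. To see this, use Hermite interpolation at $0$, at $x_0$, and at a third point $x'$ where we require $f=-1$, $h=0$ and $\nabla h\ne0$. Then add to $f$ a high power of $\|x\|^2\|x-x_0\|^2\|x-x'\|^2$.

Assume that (P2) holds throughout $\mathcal P$. Suppose that the partial derivative of $\Phi$ with respect to some entry of $J$ is not identically zero on $\Omega$. Let $s$ be the largest order of such an entry. Choose $(x_0,J_0)\in\Omega$ at which the numbers
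$$A_{u,\nu}=\partial\Phi/\partial(\partial^\nu u),\qquad u\in\{f,h\},\ |\nu|=s,$$
are not all zero.

On $\Omega$, $\Phi$ does not depend on entries of order above $s$. So, for problems that agree with $J_0$ at $x_0$ up to order $s$,
$$\partial_iT(x_0)=b_i+\sum_{u}\sum_{|\nu|=s}A_{u,\nu}\,\partial^{\nu+e_i}u(x_0),\qquad i=1,\dots,n,$$
with fixed numbers $b_i$.

The sums define a linear map from the derivatives of order $s+1$ to $R^n$, and this map is onto. Indeed, let $\xi$ be orthogonal to its range, and fix $u$ with some $A_{u,\nu}\neq0$. For $y\in R^n$, set $\partial^\mu u(x_0)=y^\mu$ for $|\mu|=s+1$, and set the corresponding derivatives of the other function to $0$. Then $(\xi^\top y)\sum_\nu A_{u,\nu}y^\nu=0$ for all $y$, so $\xi=0$.

Hence some member of $\mathcal P$ has $\nabla T(x_0)=0$ at the infeasible point $x_0$, contrary to (P2).

It follows that, for $x\ne0$, $\Phi(x,\cdot)$ is constant on each of the half-spaces $h>0$ and $h<0$. By continuity it is constant. Thus $T$ is the same function on $R^n\setminus\{0\}$ for all members of $\mathcal P$. Every $x\ne0$ is infeasible for some member, so this function has a nonzero gradient at every $x\neq0$. Therefore (P3) fails. ∎

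## 3. Solution algorithm and examples

### 3.1. Algorithm

**Initialization Step.** Choose a feasible point, and choose $T=T_1$ or $T=T_2$.

**Main Step.**

1. From the current feasible point, compute a local minimizer $x^*$ of (P) whose value is no larger.
2. Independently draw $\rho$ uniformly from $(0,1]$ and $u$ from the standard Gaussian distribution on $R^n$.
3. Apply an unconstrained local method to $T(\cdot,x^*,\rho)$, starting at $u$. If it returns a point of $S_2$, go to 1 with that point. Otherwise go to 2.

We idealize the local solvers as follows. Step 1 always succeeds. The method in Step 3 always stops, and it returns a stationary point in $\{T\le T(u)\}$ whenever the component of that set containing $u$ is bounded.

**Theorem 3.1** *Suppose that (P) has finitely many local minimal values. At every non-global local minimizer, assume (A) and a regular point in $S_2$ if $T=T_1$, or (B) and an infinite $S_2$ if $T=T_2$. With the idealized solvers, almost surely $x^*$ is a global minimizer after finitely many steps.*

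**Proof.** Fix a non-global $x^*$. By Section 2, for a set of $\rho$ of positive measure, $T$ satisfies (P2) and has a nonempty compact set of global minimizers. Let $V$ be an open ball containing that set.

The points $u\in V$ with $T(u)<\min_{\partial V}T$ form a nonempty open set. For each of them, the component of $\{T\le T(u)\}$ containing $u$ lies in $V$. Step 3 then returns a stationary point with $T<1$, which lies in $S_2$ by (P2).

So the independent trials at $x^*$ succeed with positive probability, and almost surely one of them does. Each success lowers $f(x^*)$, which can happen only finitely often. ∎

The theorem gives no rate and no stopping test. It does apply when $S$ has measure zero, in which case sampling alone almost surely finds no feasible point.

### 3.2. Examples

**Problem 1.** Minimize $x_1-x_1^2$ subject to $x_1^2+x_2^2=1$.

The point $x^*=(1,0)$ is a local minimizer, and $S_2$ is the half circle with $x_1<0$. If the equation is written as two inequalities, there is no strictly feasible point, so [10] does not apply. By Theorems 2.1–2.3, $T_1$ is a $C^\infty$ filled function for all small $\rho$. Its unique global minimizer is the solution $(-1,0)$.

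**Problem 2.** Minimize $(x_1-1)^2+(x_2-2)^2$ subject to $x_1\ge0$, $x_2\ge0$ and $x_1x_2=0$.

The Mangasarian–Fromovitz condition fails at every feasible point. At the local minimizer $x^*=(1,0)$ we have $S_2=\{(0,t):|t-2|<\sqrt3\}$. By Corollary 2.1, $T_2$ is a filled function for all small $\rho\notin E$. By Theorem 2.7, it has exactly feasible minimizers that tend to the solution $(0,2)$ as $\rho\to0$.

## 4. Conclusions

Filled functions in the sense of [10] do not require the feasible set to have interior. Under (A), one regular better point is enough. Under (B), and outside a thin set of parameters, the exact condition at a non-global minimizer is that there be infinitely many better feasible points. Theorems 2.8–2.10 show that this condition, the thin set and the parameter are forced within the stated classes of formulas.

The results are theoretical. The factor $e^k$ makes (2) and (6) badly conditioned for small $\rho$, and no numerical efficiency is claimed. Problems that are not subanalytic and have no regular point are not covered.

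## References

[1] B. Adhikary, M. A. T. Ansary, One-parameter filled function method for non-convex multi-objective optimization problems, arXiv:2603.29338 (2026).

[2] H. Amann, A note on degree theory for gradient mappings, Proc. Amer. Math. Soc. 85 (1982), 591–595.

[3] L. An, L. S. Zhang, M. L. Chen, A parameter-free filled function for unconstrained global optimization, J. Shanghai Univ. (English Ed.) 8 (2004), 117–123.

[4] J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semi-algebraic programming, arXiv:1705.08219.

[5] M. V. Dolgopolik, A unifying theory of exactness of linear penalty functions, arXiv:1802.00404.

[6] R. Fletcher, A class of methods for nonlinear programming with termination and convergence properties, in: J. Abadie (ed.), Integer and Nonlinear Programming, North-Holland, 1970.

[7] R. P. Ge, A filled function method for finding a global minimizer of a function of several variables, Math. Program. 46 (1990), 191–204.

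[8] R. P. Ge, The theory of filled function method for finding global minimizers of nonlinearly constrained minimization problems, J. Comput. Math. 5 (1987), 1–9.

[9] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

[10] W. Wang, Y. Shang, L. Zhang, A filled function method with one parameter for $R^n$ constrained global optimization.

[11] W. Wang, Y. Shang, Y. Zhang, A filled function approach for nonsmooth constrained global optimization, Math. Probl. Eng. (2010), Article 310391.

[12] Y. Wang, Y. Shang, G. Sun, A novel non-parameter filled function method for unconstrained global optimization, RAIRO Oper. Res. 59 (2025), 3487–3503.

[13] Z. Y. Wu, F. S. Bai, H. W. J. Lee, Y. J. Yang, A filled function method for constrained global optimization, J. Global Optim. 39 (2007), 495–507.

[14] Z. Y. Wu, F. S. Bai, Y. J. Yang, M. Mammadov, A new auxiliary function method for general constrained global optimization, Optimization 62 (2013), 193–210.
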